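\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{Flexibility of Directed Chain SDEs by Rotating the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed chain generator produces a time series by feeding another series of
the same law into the coefficients of a stochastic differential equation (SDE).
Its main theoretical guarantee, stated by Min, Hu and Ichiba, is that the
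marginals of a Markovian SDE can be reproduced with a diffusion coefficient that
depends on this neighboring series. We give a short proof in which the neighbor
only rotates the Brownian increments. L\'evy's characterization then yields
existence, uniqueness and equality of the whole path laws at once. No partial
differential equation, density or fixed point in a space of measures is needed.
Examples delimit the assumptions under which the theorem holds. We also give a
short proof of the companion theorem on dependence decay, for all Lipschitz
coefficients.
\end{abstract}

\section{INTRODUCTION}

Synthetic time series are useful when real observations are scarce or cannot be
shared, and a basic question about any generator is which distributions it can
produce. Neural SDEs \citep{kidger2021} build their samples from Markovian
diffusions. The directed chain GANs of \citet{min2023} use directed chain SDEs
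(DC-SDEs) instead. Their coefficients read a second process, the neighbor, which
must have the same law as the output. The flexibility theorem of
\citet[Theorem 2.1]{min2023} says that no Markovian flow of marginals is lost by
this change, even if the diffusion coefficient is required to depend on the
neighbor.

The difficulty is a circularity: the law of the output depends on the law of the
neighbor, and the two must agree. In this paper we choose coefficients for which
the output has the target law \emph{whatever the neighbor does}. The constraint
then has exactly one solution, and it is explicit.

\paragraph{Contribution.}
We prove the flexibility theorem (Theorem~\ref{thm:flex}) from two textbook
facts: It\^o's existence and uniqueness theorem, and L\'evy's characterization
of Brownian motion. The proof covers time-dependent Lipschitz coefficients
without ellipticity, and it matches path laws as well as marginals.

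We show that the target must have some noise for the non-degeneracy claim to
hold in general, and that scalar noise is exceptional
(Proposition~\ref{prop:sharp}). We also reprove the second theorem of
\citet{min2023}, on dependence decay, without its smoothness and ellipticity
assumptions (Theorem~\ref{thm:decay}). The proof of Theorem~\ref{thm:flex} uses
none of these additional results.

\paragraph{Related Literature.}
DC-SDEs were introduced by \citet{detering2020}, who solved them by a fixed point
argument in a Wasserstein space of path laws. \citet{ichiba2024} allowed general
diffusion coefficients, obtained smooth densities by partial Malliavin calculus,
and derived an associated partial differential equation (PDE). The only earlier
argument for the flexibility theorem that we know is that of
\citet[Appendix B.2]{min2023}. It takes well-posedness and the PDE from
\citet{ichiba2024}, and compares that PDE with the Kolmogorov equation of the
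target. We need none of these steps. We also avoid a gap in the comparison, which
is described in Remark~\ref{rem:gap}.

That adapted rotations of the noise preserve the law of a diffusion is classical;
see \citet[Proposition 2.7]{devecchi2016} for state-dependent rotations and
\citet{cont2024} for their role in causal transport. The scalar version is the
sign change in Tanaka's equation. What we add is the observation that this
invariance solves the directed chain constraint.

The theorem can be viewed as a converse to the mimicking theorem of
\citet{gyongy1986}, as \citet{min2023} point out. Perturbations of an SDE that
preserve its marginals are described by \citet{ma2015} in the stationary case and
by \citet{duffield2026} in general, and we borrow their formula in
Proposition~\ref{prop:smooth}. In the opposite direction, \citet{yu2026} show that
marginals generically determine a smooth elliptic autonomous SDE;
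Proposition~\ref{prop:sharp}(b) is in that spirit. For dependence decay we use the
same synchronous coupling as \citet{min2023}; see also
\citet[Section 5]{lacker2019} for coupling on general graphs. There we only
shorten the estimate.

\section{DIRECTED CHAIN SDEs}\label{sec:dc}

This section fixes the setting and states the two theorems. We write $X$ for a
path on $[0,T]$, $X_t$ for its value at time $t$, and $\|X\|=\sup_{t\le T}|X_t|$.
Matrices carry the Frobenius norm. All coefficients are Borel, and all Lipschitz
and linear growth bounds are uniform in $t$. The initial law $\nu$ on $\RR^N$ has
a finite second moment.

\begin{defn}[DC-SDEs]\label{def:dc}
Let $V_0(t,x,y)\in\RR^N$ and $V_1(t,x,y)\in\RR^{N\times d}$. A solution of the
DC-SDE is a pair of continuous adapted processes
$X,\tilde X\in L^2(\Omega\times[0,T],\RR^N)$, on a filtered space with a
$d$-dimensional Brownian motion $B$, such that
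\begin{gather}
X_t=\xi+\int_0^tV_0(s,X_s,\tilde X_s)\ud s+\int_0^tV_1(s,X_s,\tilde X_s)\ud B_s,
\label{eq:dc}\\
\Law(X)=\Law(\tilde X),\label{eq:constraint}
\end{gather}
where $\xi\sim\nu$, $\tilde X$ and $B$ are independent. Uniqueness refers to the
law of $(X,\tilde X)$. A coefficient is \emph{degenerate} if it does not depend on
the neighbor variable $y$.
\end{defn}

\subsection{Flexibility}

The target is the solution of
\begin{equation}\label{eq:target}
\ud Y_t=\mu(t,Y_t)\ud t+\sigma(t,Y_t)\ud B_t,\qquad Y_0\sim\nu,
\end{equation}
where $\mu(t,x)\in\RR^N$ and $\sigma(t,x)\in\RR^{N\times d}$ are Lipschitz and of
linear growth in $x$. Let $P$ be its law on $C([0,T],\RR^N)$.

\begin{thm}\label{thm:flex}
For all $N,d\ge1$ and every target \eqref{eq:target}, there are coefficients
$V_0,V_1$ with the following properties.
\begin{enumerate}
\item[(i)] The DC-SDE has a unique solution, and $\Law(X)=P$. In particular,
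$\Law(X_t)=\Law(Y_t)$ for all $t\in[0,T]$.
\item[(ii)] $V_1$ is non-degenerate, unless $\sigma\equiv0$.
\item[(iii)] $V_0,V_1$ are Lipschitz and of linear growth in $x$, uniformly in
$y$, and they are time-homogeneous if $\mu,\sigma$ are. If $d\ge2$, they are
Lipschitz in $(x,y)$ and as smooth as $\mu,\sigma$.
\end{enumerate}
\end{thm}

The coefficients are given in Section~\ref{sec:method} and the proof in
Appendix~\ref{app:flex}.

Appending a zero column to $\sigma$ does not change $Y$, so one can always arrange
$d\ge2$. Every target with $\sigma\not\equiv0$ is therefore matched by jointly
Lipschitz coefficients with non-degenerate $V_1$, and these are smooth when
$\mu,\sigma$ are. This gives Theorem 2.1 of \citet{min2023}, with its ``proper
assumptions'' made explicit. The formal version in their Appendix B.2 keeps $d$
fixed and allows coefficients that are only measurable in $y$; it follows from
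(i) and (ii) for every $d$. Section~\ref{sec:examples} discusses the case where
$d=1$ is kept and continuity in $y$ is also required.

\subsection{Dependence Decay}

To generate samples, one iterates \eqref{eq:dc}. Start from a continuous process
$X_1$ with $\EE\|X_1\|^2<\infty$. For $k\ge2$, let $X_k=(X_{t,k})_{t\le T}$ solve
\eqref{eq:dc} with neighbor $X_{k-1}$ and a fresh independent copy $(\xi_k,B^k)$
of $(\xi,B)$.

\begin{thm}\label{thm:decay}
Suppose that $V_0,V_1$ have linear growth and satisfy
$|V_i(t,x,y)-V_i(t,x',y')|\le L(|x-x'|+|y-y'|)$. Put $C=3L+2L^2$. For every
$K$-Lipschitz $\varphi:\RR^N\to\RR$ and every $q\ge2$,
\[
\EE\Big[\sup_{t\le T}\big|\EE[\varphi(X_{t,q})\mid X_1]-\EE[\varphi(X_{t,q})]\big|^2\Big]
\le 4K^2e^{CT}\,\EE\|X_1\|^2\,\frac{(CT)^{q-1}}{(q-1)!}.
\]
\end{thm}

With $c=CT\max\{1,4K^2e^{CT}\EE\|X_1\|^2\}$, the right side is at most
$c^{q-1}/(q-1)!$, which is the bound of \citet[Appendix B.3]{min2023}. The proof
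is in Appendix~\ref{app:decay}.

\section{PROPOSED METHOD: ROTATING THE NOISE}\label{sec:method}

If $\sigma\not\equiv0$, relabel the state and noise coordinates so that
$\sigma_{11}\not\equiv0$. We keep the drift and multiply the diffusion coefficient
by an orthogonal matrix:
\begin{equation}\label{eq:coeff}
V_0(t,x,y)=\mu(t,x),\qquad V_1(t,x,y)=\sigma(t,x)\,O(x,y).
\end{equation}
For $d\ge2$, let $O(x,y)$ rotate the first two coordinates of $\RR^d$ by the angle
\[
\theta(x,y)=e^{-|x|^2}\arctan y^1,
\]
where $y^1$ is the first coordinate of $y$. The Gaussian factor offsets the growth
of $\sigma$, so that $V_1$ is Lipschitz. For $d=1$, let $O(x,y)=1$ if $y^1>0$ and
$O(x,y)=-1$ otherwise.

The neighbor thus steers the increments of $B$. The steered noise is again a
Brownian motion, even for an observer who knows the whole path of the neighbor.
Hence $X$ solves the target equation, and the solution of the DC-SDE has law
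$P\otimes P$. For these coefficients the neighbor affects the sample path produced
from a given $B$, but not its conditional law, and the left side in
Theorem~\ref{thm:decay} already vanishes at $q=2$.

\section{EXAMPLES}\label{sec:examples}

The two examples below are proved in Appendix~\ref{app:examples}.

\subsection{Example 1: Targets That Leave No Freedom}

\begin{prop}\label{prop:sharp}
Let $N=d=1$ and $\mu\equiv0$, and let $\nu$ be concentrated on $\QQ$ with positive
mass at every rational. Let $V_0,V_1$ be Lipschitz and of linear growth in
$(x,y)$, and suppose that a solution of the DC-SDE has the marginals of $Y$.
\begin{enumerate}
\item[(a)] If $\sigma\equiv0$, then $V_1(t,\cdot,\cdot)\equiv0$ for almost every $t$.
\item[(b)] If $\sigma\equiv1$ and $V_0,V_1$ are time-homogeneous, then
$V_1\equiv1$ or $V_1\equiv-1$.
\end{enumerate}
\end{prop}

So neither the exception $\sigma\equiv0$ in Theorem~\ref{thm:flex}(ii) nor the
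condition $d\ge2$ in (iii) can be removed from that statement.

\subsection{Example 2: Targets with a Smooth Density}

If the target has a smooth density somewhere, time-dependent coefficients can be
made smooth and non-degenerate even for $d=1$. The neighbor can then enter the
covariance as well.

\begin{prop}\label{prop:smooth}
Let $d\ge1$, and let $\mu,\sigma$ be smooth with bounded $x$-derivatives of all
positive orders. Suppose that, on a nonempty open set $U\subset(0,T)\times\RR^N$,
$\sigma$ does not vanish and $Y_t$ has a smooth positive density $p(t,x)$. Take a
nonzero $h\ge0$ in $C_c^\infty(U\times\RR^N)$, put $a=\sigma\sigma^\top$, and set
\[
V_0=\mu+\frac{\dv_x(hap)}{2p},\qquad V_1=\sqrt{1+h}\;\sigma,
\]
where the fraction is zero outside $U$. These coefficients are smooth and
Lipschitz, and $V_1V_1^\top$ depends on $y$. The DC-SDE has a unique solution, and
this solution has the marginals of $Y$.
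\end{prop}

\begin{rem}\label{rem:gap}
\normalfont
The argument of \citet[Appendix B.2]{min2023} concludes that marginals agree
whenever $\EE V_0(x,\tilde X_0)=\mu(x)$ and
$\EE[V_1V_1^\top(x,\tilde X_0)]=\sigma\sigma^\top(x)$. These conditions involve
only the initial value of the neighbor, and they are not sufficient. For $N=d=1$,
$\xi=0$, $\mu=0$ and $\sigma=1$, they hold with $V_0(x,y)=y$ and $V_1=1$. But then
$\Var X_t=t+\Var\int_0^t\tilde X_s\ud s$. If this equaled $t$ for all $t$, then
$\tilde X$ would be deterministic, contradicting $\Var\tilde X_t=\Var X_t=t$.
\end{rem}

\section{Conclusion}

Letting the neighbor rotate the noise reduces the flexibility theorem for DC-SDEs
to L\'evy's characterization, and it strengthens the conclusion from marginals to
path laws. The result concerns what a directed chain generator can represent. It
does not address which coefficients training finds, or why these generators
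perform well on multimodal data.

\appendix

\section{Preliminaries on Stochastic Calculus}\label{app:prelim}

Filtrations are augmented in the usual way. We use two classical results, neither
of which involves the constraint \eqref{eq:constraint}.

\paragraph{It\^o's theorem}
(\citealp[Section 2.5]{krylov1980}; \citealp[Section 5.2]{ks1991}).
Consider an SDE with an $L^2$ initial value and progressively measurable
coefficients. Assume that they are uniformly Lipschitz in the state and that their
values at the state $0$ lie in $L^2(\Omega\times[0,T])$. Then there is a pathwise
unique solution $X$. It is the limit of the Picard iterates, and
$\EE\|X\|^2<\infty$. In particular, for a given $\tilde X$, the solution of
\eqref{eq:dc} is adapted to the filtration generated by $(\xi,\tilde X,B)$.
Likewise, every solution of \eqref{eq:target} is a measurable function of its
initial value and its driving Brownian motion, and has law $P$.

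\paragraph{L\'evy's characterization}
\citep[Theorem 3.3.16]{ks1991}.
Let $W$ be a continuous $d$-dimensional local martingale for a filtration
$(\mc G_t)$, with $W_0=0$ and $\langle W^i,W^j\rangle_t=\delta_{ij}t$. Then $W$ is
a $(\mc G_t)$-Brownian motion. In particular, it is independent of $\mc G_0$.

\section{Proofs of the Theorems}

\subsection{Proof of Theorem \ref{thm:flex}}\label{app:flex}

\begin{proof}
Take the coefficients \eqref{eq:coeff}. We first check (ii) and (iii). For $d=1$
both are immediate from $V_1=\pm\sigma$. For $d\ge2$, the matrix $O-I$ is smooth,
and it and each of its derivatives are bounded by a constant times
$e^{-|x|^2/2}$. Hence $V_1=\sigma+\sigma(O-I)$ satisfies (iii). Wherever
$\sigma_{11}(t,x)\ne0$, the first row of $V_1$ begins with the nonzero vector
$(\sigma_{11},\sigma_{12})$ rotated through an angle in $(-\pi/2,\pi/2)$. That
angle is strictly monotone in $y^1$, which gives (ii).

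For (i), let $\xi\sim\nu$, a Brownian motion $B$ and an \emph{arbitrary}
continuous process $\tilde X$ be independent. Let $\mc G_t$ be generated by $\xi$,
the whole path $\tilde X$, and $(B_s)_{s\le t}$. Then $B$ is a
$(\mc G_t)$-Brownian motion. By It\^o's theorem, \eqref{eq:dc} has a unique
solution $X$, and it is $(\mc G_t)$-adapted. Put
\[
W_t=\int_0^tO(X_s,\tilde X_s)\ud B_s .
\]
Since $OO^\top=I$, L\'evy's characterization shows that $W$ is a Brownian motion
independent of $(\xi,\tilde X)$. Equation \eqref{eq:dc} now reads
\[
X_t=\xi+\int_0^t\mu(s,X_s)\ud s+\int_0^t\sigma(s,X_s)\ud W_s ,
\]
which is the target equation. So $X$ has law $P$ and is a function of $(\xi,W)$, a
pair independent of $\tilde X$. That is,
\[
\Law(X,\tilde X)=P\otimes\Law(\tilde X).
\]
Therefore \eqref{eq:constraint} holds if and only if $\Law(\tilde X)=P$. Choosing
$\tilde X$ with law $P$ gives a solution, and every solution has law $P\otimes P$.
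\end{proof}

\subsection{Proof of Theorem \ref{thm:decay}}\label{app:decay}

The supremum in the theorem lies outside the conditional expectation, so an
estimate at each fixed time is enough.

\begin{proof}
Run two chains $X^\omega,X^{\omega'}$ from deterministic first paths
$\omega,\omega'$, using the same $(\xi_k,B^k)_{k\ge2}$. Put
$u_k(t)=\EE|X^\omega_{t,k}-X^{\omega'}_{t,k}|^2$. For $k\ge2$ we have $u_k(0)=0$.
It\^o's formula and the inequality $2Lr(r+s)+L^2(r+s)^2\le C(r^2+s^2)$ give
\[
u_k'\le C(u_k+u_{k-1})\quad\text{a.e.}
\]
The stochastic integral has mean zero because all the paths have square-integrable
suprema. Thus $(e^{-Ct}u_k)'\le Ce^{-Ct}u_{k-1}$. Since
$u_1\le\|\omega-\omega'\|^2$, integrating $q-1$ times yields
\begin{equation}\label{eq:contract}
\sup_{t\le T}u_q(t)\le\varepsilon_q\|\omega-\omega'\|^2,\qquad
\varepsilon_q=e^{CT}\frac{(CT)^{q-1}}{(q-1)!}.
\end{equation}

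Let $f_t(\omega)=\EE\varphi(X^\omega_{t,q})$ and $m=\Law(X_1)$. As $X_1$ is
independent of $(\xi_k,B^k)_{k\ge2}$, the process $f_t(X_1)$ is the continuous
version of $\EE[\varphi(X_{t,q})\mid X_1]$. By Jensen's inequality and
\eqref{eq:contract},
\[
\sup_{t\le T}\Big|f_t(\omega)-\int f_t\ud m\Big|^2
\le K^2\varepsilon_q\int\|\omega-\omega'\|^2\,m(\mathrm d\omega').
\]
Integrating against $m(\mathrm d\omega)$ gives the bound
$4K^2\varepsilon_q\,\EE\|X_1\|^2$.
\end{proof}

\section{Details of the Examples}\label{app:examples}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
The pair $(\xi,\tilde X_0)$ has law $\nu\otimes\nu$, which charges every point of
$\QQ^2$.

(a) Each $X_t$ has law $\nu$. By Fubini's theorem, almost surely $X_t\in\QQ$ for
a.e.\ $t$. The occupation times formula \citep[Section 3.7]{ks1991} gives
$\int_0^T\mathbf 1_{A}(X_t)\ud\langle X\rangle_t=0$ for every Lebesgue null Borel
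set $A$. Taking $A=\QQ$, we get $V_1(t,X_t,\tilde X_t)=0$ for a.e.\ $t$, so $X$ is
absolutely continuous. Its derivative vanishes a.e.\ on each level set
$\{t:X_t=r\}$, $r\in\QQ$. Hence $X$ is constant in time, and by
\eqref{eq:constraint} so is $\tilde X$. For a.e.\ $t$, the function
$V_1(t,\cdot,\cdot)$ therefore vanishes on $\QQ^2$, and by continuity on $\RR^2$.

(b) By the It\^o isometry and the $L^2$-continuity of $X$ and $\tilde X$,
\[
t^{-1/2}\big(X_t-\xi-V_1(\xi,\tilde X_0)B_t\big)\to0
\quad\text{in $L^2$ as $t\downarrow0$.}
\]
Fix $x\in\QQ$ and $g\in C_c(\RR)$. On $\{\xi\ne x\}$ we have
$|X_t-x|/\sqrt t\to\infty$. Hence
\[
\EE g\big((X_t-x)/\sqrt t\big)\to\nu(\{x\})\,\EE g(AZ),
\]
where $A=V_1(x,\tilde X_0)$ and $Z$ is an independent standard normal variable.
The same limit for $Y$ is $\nu(\{x\})\,\EE g(Z)$. So $AZ$ and $Z$ have the same
law. This gives $\EE A^2=\EE A^4=1$, that is, $\EE(A^2-1)^2=0$. Thus $V_1^2=1$ on
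$\QQ^2$, and continuity forces $V_1\equiv1$ or $V_1\equiv-1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:smooth}}

\begin{proof}
The coefficients differ from $\mu,\sigma$ by smooth compactly supported functions,
and $V_1V_1^\top=(1+h)a$ depends on $y$.

\emph{Marginals.} Replace $\tilde X$ by a fixed continuous path $\omega$. Let
$X^\omega$ be the resulting diffusion, $\mc L^\omega$ its generator, and $\mc L$
the generator of $Y$. With $h$ evaluated at $(t,x,\omega_t)$,
\[
\mc L^\omega f-\mc Lf=\frac{\dv_x(hap\nabla f)}{2p}.
\]
Fix $\tau\le T$ and $g\in C_c^\infty(\RR^N)$. Let $v(t,x)$ be the expectation of
$g(X^\omega_\tau)$ when the diffusion starts from $x$ at time $t$. Its
coefficients are continuous, with bounded continuous first and second
$x$-derivatives. Under these conditions Kolmogorov's backward theorem
\citep[Chapter 5]{friedman1975} says that $v\in C^{1,2}$ and
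$\partial_tv+\mc L^\omega v=0$. Both $v$ and $(\mc L-\mc L^\omega)v$ are bounded,
so It\^o's formula for $v(t,Y_t)$ gives
\[
\EE g(Y_\tau)-\EE g(X^\omega_\tau)
=-\frac12\int_0^\tau\!\!\int\dv_x(hap\nabla v)\ud x\ud t=0 .
\]
Conditioning on $\tilde X$ shows that every solution of \eqref{eq:dc} has the
marginals of $Y$.

\emph{Existence and uniqueness.} These are known \citep{ichiba2024}, and they also
follow from \eqref{eq:contract}. Take independent copies $(\xi_k,B^k)_{k\le0}$ of
$(\xi,B)$, and start a chain $X^{(n)}$ from the zero path at site $-n$. Apply
\eqref{eq:contract} conditionally on the path of $X^{(n+1)}$ at site $-n$. Since
$\sum_q\sqrt{\varepsilon_q}<\infty$, the sequence $X^{(n)}_{t,k}$ is Cauchy in
$L^2$, uniformly in $t$, at each site $k$. By \eqref{eq:dc} and Doob's inequality,
the paths are Cauchy for $(\EE\|\cdot\|^2)^{1/2}$ as well. The limits at sites $0$
and $-1$ satisfy \eqref{eq:dc} and have the same law by shift invariance. The
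second is independent of $(\xi_0,B^0)$, so they form a solution.

If $m$ and $m'$ are the laws of $X$ in two solutions, then chains started from $m$
and $m'$ keep these laws at every site. Letting $q\to\infty$ in
\eqref{eq:contract} shows that $m$ and $m'$ have the same finite-dimensional
distributions. So $m=m'$, and \eqref{eq:dc} then determines the law of the pair.
\end{proof}

\end{document}
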